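# Entropic Semi-Martingale Optimal Transport on a Lattice: Convergence to a Theta-Function Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic Semi-Martingale Optimal Transport (ESMOT) is computed on a grid whose mesh $\delta$ is proportional to the square root of the time step $h$, with hard marginal constraints, a quadratic drift penalty, and no bound on coefficients or moments. We determine the limit of this scheme in every dimension, for all marginals with finite second moments. If $\delta/\sqrt h\to\kappa$, the optimal chains converge in law on $[0,1)$ to a diffusion with smooth coefficients. Convergence holds up to time $1$ when the target has a density. The limit is the unique solution of a transport problem in which the log-determinant of the specific relative entropy is replaced by the Legendre transform of the logarithm of a theta function. For $\kappa=0$ it is the ESMOT solution. For $\kappa>0$ it differs from that solution for every pair of marginals, and we compute the worst-case error on the value exactly. For targets of bounded support, the output of the Sinkhorn algorithm has the same limit once the number of sweeps is large compared with $1/h$.

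**Keywords:** Semi-Martingale Optimal Transport, Specific Relative Entropy, Theta Function, Sinkhorn Algorithm

### Notations

Time is $t\in[0,1]$, with $h=1/N$ and $t_i=ih$. The set of probability measures on $\mathbb R^d$ with finite second moment $m_2$ is $\mathcal P_2$. We write $\rho(f)=\int f\,d\rho$, $\mathcal W_2$ for the Wasserstein distance, $\le_c$ for the convex order and $\mathcal H$ for the relative entropy.

The cone of positive definite matrices is $\mathbb S_{++}$, and $a:\Gamma=\operatorname{tr}(a\Gamma)$. Functions in $C_b^\infty$ are bounded together with all their derivatives. The drift penalty $\gamma\in(0,\infty)$ is fixed throughout.

## 1 Introduction

Benamou, Chazareix, Hoffmann, Loeper and Vialard [1] observed that the relative entropy of a Markov chain, multiplied by the time step, regularises the semi-martingale transport problem of [3]. The regularised problem can be solved by a Sinkhorn algorithm, and it has been used for calibration [2].

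Their convergence theorem concerns optimal values. It keeps space continuous, and it requires soft marginal constraints, bounds on the characteristics, and a bound on a moment of order larger than four. The scheme run in [1, Section 4] has hard marginals, the cost $\gamma|b|^2$ and none of these bounds. Its space step is $(10\bar\sigma/K)\sqrt h$, where $\bar\sigma$ is the reference volatility and $K$ is fixed. The convergence of that scheme, and of its Sinkhorn iterations, was left open.

We answer both questions. The mesh does not disappear in the limit, because the rescaled increments stay on a fixed lattice $\kappa\mathbb Z^d$, with $\kappa=10/K$. Section 2 introduces the resulting entropy. Section 3 contains three theorems.

- Theorem 2 shows that the limit problem has a unique solution, which is a diffusion with smooth coefficients. To our knowledge this is new even for $\kappa=0$.
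- Theorem 3 proves the convergence of the values and of the optimal chains.
- Theorem 4 shows that, for bounded $\delta/\sqrt h$, the chains converge to the ESMOT solution if and only if $\delta/\sqrt h\to0$. The bias is exponentially small in $\kappa^{-2}$ when the optimal volatility is bounded below. In the worst case it is of order $\gamma\kappa^2$.

Section 4 treats the Sinkhorn algorithm. The main steps of the proof are in Section 3.2, and the lemmas are proved in the Appendix.

The proof rests on a two-sided bound on the Hessian of the dual potential. The drift penalty gives the upper bound, and the linear growth of the entropy in the variance gives the lower one. These bounds replace the constraints of [1]. We do not prove a rate in $h$, we do not treat $\gamma=\infty$, and we do not model the truncation of the domain and of the kernel.

Among earlier works, [5] computes the entropy rate of trinomial trees, and [6] shows through Poisson approximations that limiting entropies depend on the microscopic model. Minimisers of specific entropy among martingales are studied in [8, 9, 10], which contain versions of the conserved quantity used below. Dual attainment with both drift and volatility controlled is obtained in [11] for a quadratic cost. Joint space-time convergence is proved in [12] for an Eulerian scheme with signed diffusivity, where no relation between the meshes is needed. Martingale Sinkhorn algorithms for one period are analysed in [13, 14], and a related mirror flow in [15]. The time scale in Section 4 is the one Berman found for classical transport [16], and the descent inequality there follows Léger [17].

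## 2 Background

### 2.1 Specific relative entropy

Let $\mathcal P^1$ be the set of laws of continuous semi-martingales $X_t=X_0+\int_0^tb_r\,dr+M_t$ with $d\langle M\rangle_t=a_t\,dt$. We choose units in which the reference is a standard Brownian motion. Gantert's specific relative entropy [4] then has the integrand
$$S_0(a)=\tfrac12(\operatorname{tr}a-d-\log\det a).$$
This is the least relative entropy, with respect to the standard Gaussian $g_0$, of a centred law with covariance $a$.

### 2.2 Space discretisation and theta entropy

For $\kappa>0$, let $g_\kappa$ be the probability on $\kappa\mathbb Z^d$ with weights proportional to $e^{-|z|^2/2}$. For $\kappa\ge0$ and $\Gamma\in\mathbb S_{++}$, set
$$G_\kappa(\Gamma)=\log\int e^{-z\cdot(\Gamma-I)z/2}\,dg_\kappa(z),\qquad A_\kappa(\Gamma)=-2\nabla G_\kappa(\Gamma).\tag{1}$$
For $\kappa>0$, $e^{G_\kappa}$ is a normalised theta function. The matrix $A_\kappa(\Gamma)$ is the covariance of the tilted law $g_{\kappa,\Gamma}\propto e^{-z\cdot(\Gamma-I)z/2}g_\kappa$. For $a\ge0$, define
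$$e_\kappa(a)=\inf_{\Gamma\in\mathbb S_{++}}\Big\{\tfrac12\Gamma:a+G_\kappa(\Gamma)\Big\},\qquad S_\kappa(a)=\tfrac12\operatorname{tr}a-e_\kappa(a)\ge0.\tag{2}$$
We call $S_\kappa$ the *theta entropy*. For $\kappa=0$ it is the function $S_0$ above. Finally, put $\varepsilon_0=0$ and
$$\varepsilon_\kappa(a)=\log\sum_{k\in\mathbb Z^d}e^{-2\pi^2\,k\cdot ak/\kappa^2}\ge0 .$$

The following facts on discrete Gaussians are essentially classical [18, 19].

**Proposition 1 (Theta entropy).**

i) $G_\kappa$ is smooth, convex and decreasing, and $A_\kappa$ is a diffeomorphism of $\mathbb S_{++}$. Moreover
$$S_\kappa(a)+\tfrac12(\Gamma-I):a+G_\kappa(\Gamma)\ge0,\tag{3}$$
with equality if and only if $a=A_\kappa(\Gamma)$. In that case $S_\kappa(a)=\mathcal H(g_{\kappa,\Gamma}|g_\kappa)$ and $G_\kappa(\Gamma)\le e_\kappa(a)$.

ii) We have
$$G_\kappa(\Gamma)=-\tfrac12\log\det\Gamma+\varepsilon_\kappa(\Gamma^{-1})-\varepsilon_\kappa(I).\tag{4}$$
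The sets $\{\Gamma\le LI,\ G_\kappa(\Gamma)\le L\}$ are compact in $\mathbb S_{++}$. If $\kappa>0$, then $A_\kappa(\Gamma)<\Gamma^{-1}$.

iii) $e_\kappa$ is nondecreasing, $e_\kappa(a/\lambda)\ge e_\kappa(a)-\frac d2\log\lambda$ for $\lambda\ge1$, and
$$\tfrac12\log\det a-C\le e_\kappa(a)\le\tfrac12\log\det(I+a)+C.\tag{5}$$
In particular $e_\kappa\le S_\kappa+C$ and $\operatorname{tr}a\le C(1+S_\kappa(a))$.

*Proof.* Appendix A.1. ∎

**Remark.** For $d=1$, fixed $a>0$ and $\kappa\to\infty$, the leading terms of the theta series give
$$\kappa^2\big(S_\kappa(a)-a/2\big)=a\log a-a-a\log(2\kappa^2)+o(1).$$
Up to scaling and affine terms, $S_\kappa$ thus interpolates between Gantert's integrand and the reciprocal specific entropy of [7]. We do not use this.

## 3 ESMOT on a lattice

### 3.1 Primal formulation and discretisation

Let $\delta=\delta(h)>0$ and $\kappa_h=\delta/\sqrt h$. A *chain* is a process $(X_i)_{0\le i\le N}$ with values in $\delta\mathbb Z^d$, adapted to some filtration $(\mathcal F_i)$. Let $p_i$ be the law of $Z_i=(X_{i+1}-X_i)/\sqrt h$ given $\mathcal F_i$, and let $b_i=h^{-1/2}\int z\,dp_i$ be the drift. The cost of the chain is
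$$\mathcal I^h(X)=h\sum_{i<N}\mathbb E\big[\gamma|b_i|^2+\mathcal H(p_i|g_{\kappa_h})\big].\tag{6}$$
For Markov chains this is the functional of [1], with the centred reference walk restricted to the grid. Given lattice measures $\rho_0^h,\rho_1^h\in\mathcal P_2$, the discrete problem is
$$V^h=\min\{\mathcal I^h(X):\ X_0\sim\rho_0^h,\ X_N\sim\rho_1^h\}.\tag{$\mathcal V^h$}$$
As in [1], its solution is unique in law and Markov. Indeed, replacing $p_i$ by its conditional expectation given $X_i$ does not increase (6). As a function of the law, the entropy term is strictly convex with compact sublevel sets, and the drift term is convex and lower semicontinuous on them. Feasibility follows from Lemma 9.

**Hypothesis (H1).** As $h\to0$, we have $\kappa_h\to\kappa\in[0,\infty)$, $h\log\delta\to0$, and $\mathcal W_2(\rho_j^h,\rho_j)\to0$ for $j=0,1$.

For $\mathbb P\in\mathcal P^1$, let
$$\mathcal I_\kappa(\mathbb P)=\mathbb E\int_0^1\ell(b_t,a_t)\,dt,\qquad \ell(b,a)=\gamma|b|^2+S_\kappa(a).$$
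Since $S_\kappa$ grows only linearly, we first allow a final martingale jump, priced at half its variance:
$$V_\kappa=\inf\Big\{\mathcal I_\kappa(\mathbb P)+\tfrac12\big(m_2(\rho_1)-m_2(\mathbb P_1)\big):\ \mathbb P_0=\rho_0,\ \mathbb P_1\le_c\rho_1\Big\}.\tag{$\mathcal V_\kappa$}$$
This jump is absent under the following condition, which covers the marginals considered in [1].

**Hypothesis (H2).** $\rho_1$ has a density, or $\kappa=0$, or $d=1$.

The Hamilton–Jacobi–Bellman equation and its feedback are
$$\partial_t\phi=\frac{|\nabla\phi|^2}{4\gamma}+G_\kappa(\Gamma^\phi),\qquad \Gamma^\phi=I+D^2\phi,\tag{7}$$
$$b^\phi=-\frac{\nabla\phi}{2\gamma},\qquad a^\phi=A_\kappa(\Gamma^\phi).\tag{8}$$

**Theorem 2 (The limit problem).** Let $\rho_0,\rho_1\in\mathcal P_2$ and $\kappa\ge0$. Problem $(\mathcal V_\kappa)$ has a finite value and a unique minimiser $\mathbb P^\kappa$. Its characteristics are given by (8), where $\phi\in C^\infty((0,1)\times\mathbb R^d)$ solves (7) and
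$$-I<D^2\phi\le\frac{2\gamma}{1-t}\,I.\tag{9}$$
Under (H2) we have $\mathbb P_1^\kappa=\rho_1$, so $\mathbb P^\kappa$ is the unique minimiser of $\mathcal I_\kappa$ with marginals $\rho_0$ and $\rho_1$.

Our main result is the following.

**Theorem 3 (Convergence).** Assume (H1). Then $V^h\to V_\kappa$.

Moreover, let $X^h$ be any chains with initial laws $\rho_0^h$ whose final laws converge narrowly to $\rho_1$. Then $\liminf\mathcal I^h(X^h)\ge V_\kappa$. If $\mathcal I^h(X^h)\to V_\kappa$, the linear interpolations of $X^h$ converge in law to $\mathbb P^\kappa$ in $C([0,T];\mathbb R^d)$ for every $T<1$, and also for $T=1$ under (H2). This applies in particular to the solutions of $(\mathcal V^h)$.

**Theorem 4 (The lattice bias).** Let $\kappa>0$.

i) $\mathbb P^\kappa\ne\mathbb P^0$ for all $\rho_0,\rho_1\in\mathcal P_2$.

ii) If the diffusion matrix of $\mathbb P^0$ is everywhere at least $\lambda(t)I$, then
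$$0\le V_0+\varepsilon_\kappa(I)-V_\kappa\le\int_0^1\varepsilon_\kappa(\lambda(t)I)\,dt.$$

iii) One can always take $\lambda(t)=(1-t)/(1-t+2\gamma)$. With this choice the upper bound is attained when $\rho_1$ is a Dirac mass, and it is equivalent to $\frac{\log2}{4}\,d\gamma\kappa^2$ as $\kappa\to0$.

*Proof.* Theorems 2 and 3 are proved in Section 3.2, and Theorem 4 in Appendix A.7. ∎

**Remark.** For constant $\lambda$, the bound in ii) is equivalent to $2d\,e^{-2\pi^2\lambda/\kappa^2}$ as $\kappa\to0$. With $K=64$, as in [1], the bias is therefore numerically invisible unless the optimal volatility nearly degenerates. We do not know whether (H2) can be removed.

### 3.2 Convergence of the space-time discretisation

We drop the index $\kappa$ when there is no ambiguity.

A *relaxed process* is a process $X_t=X_0+\int_0^tb_r\,dr+M_t$, in any filtration, with $X_0\in L^2$. Here $M$ is a square integrable martingale on $[0,1]$ with $M_0=0$. It is continuous on $(0,1)$, with $d\langle M\rangle=a\,dt$, and it may have jumps $\xi_0=M_{0+}$ and $\xi_1=M_1-M_{1-}$. Its cost is
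$$\bar{\mathcal I}(X)=\mathbb E\int_0^1\ell\,dt+\tfrac12\mathbb E|\xi_0|^2+\tfrac12\mathbb E|\xi_1|^2.$$
By Strassen's theorem, a final jump turns each competitor in $(\mathcal V_\kappa)$ into a relaxed process from $\rho_0$ to $\rho_1$ with the same total cost.

Stretching a time interval by a factor $\lambda$ replaces $\ell$, in the original time variable, by $\ell^\lambda=\gamma|b|^2/\lambda+\frac12\operatorname{tr}a-\lambda e(a/\lambda)$. Proposition 1 iii) gives
$$\ell^\lambda-\ell\le\begin{cases}C(1-\lambda)(1+\ell),&\frac12\le\lambda\le1,\\ -(1-\lambda^{-1})\gamma|b|^2-(\lambda-1)e(a)+\frac d2\lambda\log\lambda,&\lambda\ge1.\end{cases}\tag{10}$$

Let $\phi$ be a smooth solution of (7) satisfying (9). A *$\phi$-diffusion* is a continuous process on $(0,1)$ with characteristics (8). Differentiating (7) in time shows that
$$w=\partial_t\phi=\gamma|b^\phi|^2+G(\Gamma^\phi)$$
is a local martingale along every $\phi$-diffusion. By (9) and Proposition 1 ii), it has the following property.

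**(W)** For $t\le\frac12$ we have $w\ge-C$. On $\{t\le\frac12,\ w\le L\}$, the quantities $b^\phi$, $a^\phi$ and $(a^\phi)^{-1}$ are bounded in terms of $L,d,\gamma,\kappa$ only.

We need five lemmas. Let $\mathcal A$ be the convex set of $\psi\in C_b^\infty(\mathbb R^d)$ such that $I+D^2\psi$ is uniformly positive definite.

**Lemma 5 (Smooth dual solutions).** For $\psi\in\mathcal A$, equation (7) has a solution $\phi=\phi^\psi\in C_b^\infty([0,1]\times\mathbb R^d)$ with $\phi(1)=\psi$. It satisfies (9), and $\Gamma^\phi$ is uniformly positive definite. Every relaxed process satisfies
$$\bar{\mathcal I}(X)+\mathbb E\psi(X_1)-\mathbb E\phi(0,X_0)\ge\mathbb E\int_0^1\mathcal R^\phi_t\,dt,\tag{11}$$
where
$$\mathcal R_t^\phi=\gamma|b_t-b^\phi|^2+S(a_t)+\tfrac12a_t:D^2\phi+G(\Gamma^\phi)\ge0$$
is evaluated at $(t,X_t)$. Both sides vanish for a $\phi$-diffusion without jumps.

*Proof.* Appendix A.2. ∎

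Set $D(\psi)=\rho_0(\phi^\psi(0))-\rho_1(\psi)$ and $D^*=\sup_{\mathcal A}D$. Also set
$$\omega(t)=-\int_0^tG\Big(\big(1+\tfrac{2\gamma}{1-r}\big)I\Big)\,dr .$$
This function is increasing, and it is finite at $t=1$ by (4).

**Lemma 6 (Dual attainment).** $D^*$ is finite. Let $(\psi_m)$ be a maximising sequence, normalised by $\rho_1(\psi_m)=0$. Along a subsequence, $\phi_m=\phi^{\psi_m}$ converges in $C^\infty_{\rm loc}((0,1)\times\mathbb R^d)$ to a solution $\phi$ of (7) satisfying (9). The function $\phi+\omega$ is nondecreasing in $t$, and
$$|\phi(t,x)|\le C\,\frac{1+|x|^2}{1-t},\qquad\rho_0(\phi(t))\ge D^*-\omega(t),\qquad\rho_1(\phi(t))\le\omega(1)-\omega(t).\tag{12}$$

*Proof.* Appendix A.3. ∎

We fix such $\psi_m$, $\phi_m$ and $\phi$. A $\phi$-diffusion is *regular* if it has a limit of law $\rho_0$ at $t=0$ and $\sup_{0<t\le1/2}w(t,X_t)<\infty$ almost surely. This notion depends on $\phi$ only through $\nabla\phi$.

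**Lemma 7 (Uniqueness from time zero).** All regular $\phi$-diffusions have the same law.

*Proof.* Appendix A.4. ∎

**Lemma 8 (Absence of jumps).** Let $X$ be a relaxed process from $\rho_0$ to $\rho_1$ with $\bar{\mathcal I}(X)\le D^*$. Then $\xi_0=0$ and $X$ is a regular $\phi$-diffusion. Under (H2), $\xi_1=0$ as well.

*Proof.* Appendix A.5. ∎

**Lemma 9 (Steering on the lattice).** Assume (H1). Any $x,y\in\delta\mathbb Z^d$ can be joined in time $\tau=nh\le1$ by a chain of cost at most
$$C\big(|x-y|^2/\tau+\tau(1+|\log\tau|)\big)+o(1).$$
The term $o(1)$ tends to $0$ with $h$, uniformly in $x,y$ and in $\tau$ bounded away from $0$.

*Proof.* Appendix A.6. ∎

**Main steps of the proof.** Steps 0 to 2 prove Theorem 2. The remaining steps prove Theorem 3.

**Step 0: weak duality.** By (11), every relaxed process from $\rho_0$ to $\rho_1$ costs at least $D^*$. Hence $V_\kappa\ge D^*$.

**Step 1: a variational inequality.** Fix $\zeta\in\mathcal A$, and positive numbers $\epsilon_m\to0$ with $D(\psi_m)\ge D^*-\epsilon_m^2$. Put $\psi_m'=(1-\epsilon_m)\psi_m+\epsilon_m\zeta$, and let $X^m$ be the $\phi^{\psi'_m}$-diffusion started from $\rho_0$. The functional
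$$\Lambda_m(\psi)=\mathcal I(X^m)+\mathbb E\psi(X_1^m)-\rho_1(\psi)$$
is affine, dominates $D$, and equals $D$ at $\psi_m'$. Therefore
$$D^*\ge D(\psi_m')=(1-\epsilon_m)\Lambda_m(\psi_m)+\epsilon_m\Lambda_m(\zeta).$$
It follows that $(\psi_m')$ is maximising, and that
$$\Lambda_m(\zeta)\le D^*+\epsilon_m,\qquad\Lambda_m(\psi_m)-D(\psi_m)\to0.\tag{13}$$
By Lemma 6, a subsequence of $\phi^{\psi_m'}$ converges smoothly to some $\phi'$.

By (13), $\mathcal I(X^m)$ is bounded, and hence so is $\mathbb E\sup_t|X_t^m|^2$. The martingale $w_m=\partial_t\phi^{\psi_m'}(t,X_t^m)$ has mean
$$\mathbb E\int_0^1\big(\gamma|b|^2+G\big)\,dt\le\mathcal I(X^m)+C .$$
Doob's inequality and (W) give $\mathbb P(\sup_{t\le1/2}w_m>L)\le C/L$. By (W) and the interior convergence of the coefficients, $(X^m)$ is tight in $C([0,1))$, and each limit point $X^*$ is a regular $\phi'$-diffusion.

The second part of (13), together with (11), shows that $b^{\phi'}=b^\phi$ along $X^*$. A nondegenerate diffusion has full support at positive times, so $\nabla\phi'=\nabla\phi$. By Lemma 7, the law of $X^*$ does not depend on $\zeta$.

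Applying (11) for $\zeta$ on $[t,1]$, the first part of (13) gives
$$\mathbb E\int_0^t\ell\,dr+\mathbb E\phi^\zeta(t,X_t^m)-\rho_1(\zeta)\le D^*+\epsilon_m.$$
Let $m\to\infty$, using Fatou's lemma, and then let $t\to1$. The process $X^*$ has finite cost, so it has a limit $X_1^*$ almost surely and in $L^2$. We obtain
$$\mathcal I(X^*)+\mathbb E\zeta(X_1^*)-\rho_1(\zeta)\le D^*\qquad\text{for all }\zeta\in\mathcal A.\tag{14}$$

**Step 2: existence and uniqueness.** Let $v$ be smooth, convex and Lipschitz, and let $\chi\geq 0$ be a smooth cutoff equal to $1$ near $0$. For fixed $n$, the function $n\chi(\cdot/R)v$ belongs to $\mathcal A$ when $R$ is large. Letting $R\to\infty$ and then $n\to\infty$ in (14) gives $\operatorname{Law}(X_1^*)\le_c\rho_1$.

Next take $\zeta=-(1-\eta)R^2(1-e^{-|x|^2/(2R^2)})$, and let $R\to\infty$ and $\eta\downarrow0$. This gives
$$\mathcal I(X^*)+\tfrac12\big(m_2(\rho_1)-\mathbb E|X_1^*|^2\big)\le D^*.$$
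Thus $V_\kappa=D^*$ and $X^*$ is optimal. Lemmas 7 and 8 complete the proof of Theorem 2.

**Step 3: the upper bound.** Fix a small $\tau>0$. Reparametrise $X^*|_{[s,1-s]}$ affinely onto $[\tau,1-\tau]$. After its first exit from the ball $B_R$, switch to the characteristics $(0,A(I))$, which cost nothing. For $s$ small and $R$ large, the end laws of the resulting process $Y$ are within $\tau$ of $\rho_0$ and $\operatorname{Law}(X_1^*)$ in $\mathcal W_2$. By (10), $Y$ costs at most $\mathcal I(X^*)+C\tau$.

Start a chain from a lattice approximation of $Y_\tau$. Until it leaves $B_R$, use the kernels
$$p_i\propto e^{\sqrt h\,z\cdot a^{-1}b}\,g_{\kappa_h,\Gamma},\qquad\Gamma=A_\kappa^{-1}(a),$$
where $(b,a)$ are the coefficients of $Y$ at $(t_i,X_i)$. Afterwards use $g_{\kappa_h}$. The drift, second moment and relative entropy of $p_i$ converge uniformly to $b$, $a$ and $S(a)$, and the fourth moments are bounded. By [20, Chapter 11], the chain converges in law to $Y$, whose exit time is almost surely a continuous functional. Its cost converges to that of $Y$, and its final law converges in $\mathcal W_2$.

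Now add one step. Couple the current position $X$ optimally with $X_1^*$. Draw $\xi$ with $X_1^*+\xi\sim\rho_1$ and $\mathbb E[\xi|X,X_1^*]=0$, and move to the unbiased random rounding of $X+\xi$ (see Appendix A.6). This step has no drift. By (19) below and (H1), it costs at most $\frac12\mathbb E|\xi|^2+o(1)$. The new law is within $\tau+o(1)$ of $\rho_1^h$.

Use Lemma 9, along optimal couplings, on the first and last time intervals to match $\rho_0^h$ and $\rho_1^h$ exactly. Then
$$\limsup V^h\le V_\kappa+C\tau(1+|\log\tau|),$$
and we let $\tau\to0$.

**Step 4: the lower bound.** The Gibbs inequality gives, for $0<\eta<1$,
$$\mathcal H(p|g_{\kappa_h})\ge\frac{1-\eta}2\int|z|^2\,dp-C_\eta.\tag{15}$$
Chains of bounded cost started from $\rho_0^h$ therefore satisfy
$$h\sum_i\mathbb E\big(|b_i|^2+|Z_i|^2\big)+\mathbb E\max_i|X_i|^2\le C.\tag{16}$$

For a smooth function $f$, write
$$Q^f(x,z)=h^{-1}\big(f(x+\sqrt hz)-f(x)-\sqrt h\,z\cdot\nabla f(x)\big).$$
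Fix $m$, and put $Q_i=Q^{\phi_m(t_{i+1})}(X_i,\cdot)$ and $q_i\propto e^{-Q_i}g_{\kappa_h}$. Then
$$\mathcal H(p_i|g_{\kappa_h})+\int Q_i\,dp_i=\mathcal H(p_i|q_i)-\log\int e^{-Q_i}\,dg_{\kappa_h}.$$
By Lemma 5, $Q_i\ge-(1-\eta_m)|z|^2/2$ for some $\eta_m>0$, and
$$\big|Q_i(z)-\tfrac12z\cdot D^2\phi_m(t_i,X_i)z\big|\le C_m\sqrt h\,(1+|z|^3).$$
Hence the logarithm above equals $G(\Gamma^{\phi_m}(t_i,X_i))+o(1)$, uniformly. Summing the increments of $\phi_m(t_i,X_i)$ and using (7), we get
$$\mathcal I^h(X)+\mathbb E\psi_m(X_N)-\mathbb E\phi_m(0,X_0)=h\sum_i\mathbb E\Big[\gamma|b_i-b^{\phi_m}(t_i,X_i)|^2+\mathcal H(p_i|q_i)\Big]+o(1).\tag{17}$$
Thus $\liminf\mathcal I^h(X^h)\ge D(\psi_m)$ for every $m$. With Step 3, this gives $V^h\to V_\kappa$.

**Step 5: the limit in the interior.** Suppose $\mathcal I^h(X^h)\to V_\kappa$. The sum in (17) then tends to $0$ as $h\to0$ and then $m\to\infty$.

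Fix $\mathcal K=[s,1-s]\times\bar B_R$ and set $n_h(z)=\min(|z|^2,|z|/\sqrt h)$. The functions $\phi_m+|x|^2/2$ are convex. Near $\mathcal K$ they are uniformly convex, uniformly in $m$. Together with (9), this gives, for $(t_i,X_i)\in\mathcal K$,
$$c\,n_h(z)\le\tfrac12|z|^2+Q_i(z)\le C|z|^2 .$$
Hence $\int e^{cn_h/2}\,dq_i\le C$, with constants independent of $m$ and $h$.

The weighted Pinsker inequality [21, Theorem 2.1] states that, for $\varphi\ge0$ and $H=\mathcal H(p|q)$,
$$\int\varphi\,d|p-q|\le\Big(\tfrac32+\log\int e^{2\varphi}dq\Big)\big(\sqrt H+H/2\big).$$
For $f\in C_c^\infty(\mathbb R^d)$ we have $|Q^f|\le Cn_h$. We may therefore replace $p_i$ by $q_i$ in
$$h^{-1}\mathbb E[f(X_{i+1})-f(X_i)\,|\,\mathcal F_i]=b_i\cdot\nabla f(X_i)+\int Q^f(X_i,z)\,dp_i(z).$$
For fixed $m$, the quantity $\int Q^fdq_i-\frac12a^{\phi_m}:D^2f$ tends to $0$ uniformly. Write $\mathcal L=b^\phi\cdot\nabla+\frac12a^\phi:D^2$. Letting $h\to0$ and then $m\to\infty$ yields
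$$\sum_i\mathbb E\Big[\mathbf 1_{\mathcal K}(t_i,X_i)\,\big|\mathbb E[f(X_{i+1})-f(X_i)\,|\,\mathcal F_i]-h\mathcal Lf(t_i,X_i)\big|\Big]\to0.$$

By (16), the chain leaves $B_R$ with probability at most $C/R^2$. The criterion [22, Theorems 3.9.1 and 3.9.4] gives tightness on $[s,1-s]$. Every limit solves the martingale problem for the local operator $\mathcal L$, and is therefore continuous. Along a subsequence, the chains thus converge locally uniformly on $(0,1)$ to a $\phi$-diffusion $X$, jointly with their endpoints $X_0\sim\rho_0$ and $X_1\sim\rho_1$.

**Last step: the endpoints.** By (16) and (17), the integrated drifts converge to $\int_0^tb^\phi(r,X_r)\,dr$. The martingale parts $M^h$ are bounded in $L^2$. Hence $X$ is a relaxed process.

On $\mathcal K$, Pinsker's inequality shows that the bounded-Lipschitz distance from $p_i$ to $g_{\kappa,\Gamma^\phi(t_i,X_i)}$ tends to $0$ in measure. Relative entropy is jointly lower semicontinuous. Letting $R\to\infty$, the cost of the chains on $[s,1-s]$ therefore has lower limit at least $\mathbb E\int_s^{1-s}\ell\,dt$. By (15), the remaining cost has lower limit at least
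$$\frac{1-\eta}2\big(\mathbb E|M_s|^2+\mathbb E|M_1-M_{1-s}|^2\big)-2sC_\eta .$$
Letting $s\to0$ and then $\eta\to0$ gives $\bar{\mathcal I}(X)\le D^*$. By Lemmas 7 and 8, $\xi_0=0$ and $X$ has law $\mathbb P^\kappa$ on $[0,1)$.

Finally, Doob's inequality gives
$$\limsup_h\,\mathbb P\Big(\sup_{t\le s}|M_t^h|>\epsilon\Big)\le\frac{\mathbb E|M_s|}{\epsilon},$$
which tends to $0$ with $s$. The drifts are controlled by (16), so the convergence is uniform near $t=0$. Under (H2) we have $\xi_1=0$, and the same argument applies near $t=1$. This proves Theorem 3. ∎

## 4 Dual formulation and Sinkhorn algorithm

### 4.1 One sweep

Write $\nu=\rho_1^h$, and assume that its support $\mathcal Y$ lies in the ball $B_{R_h}$, with $R_h\ge1$. Given $\psi:\mathcal Y\to\mathbb R$, extended by $+\infty$, put $\varphi_N=\psi$ and
$$\varphi_i(x)=\max_{\beta\in\mathbb R^d}\Big\{-\frac{h|\beta|^2}{4\gamma}-h\log\int e^{-(\varphi_{i+1}(x+\sqrt hz)+\sqrt h\,\beta\cdot z)/h}\,dg_{\kappa_h}(z)\Big\}.$$
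At the optimal $\beta$, the normalised integrand is a transition kernel $p_i^\psi$ with drift $\beta/(2\gamma)$. Let $X^\psi$ be the corresponding chain started from $\rho_0^h$, and let $\nu^\psi$ be its final law. The algorithm is
$$\psi^0=0,\qquad\psi^{k+1}=\psi^k+h\log(\nu^{\psi^k}/\nu).$$
This is the Sinkhorn algorithm of [1, Section 4.2], with the drift multipliers updated backwards in time, followed by the two marginal potentials.

For any kernel $p$ with drift $b$, direct substitution gives
$$h\gamma|b|^2+h\mathcal H(p|g_{\kappa_h})+\int\varphi_{i+1}\,dp=\varphi_i(x)+h\gamma\Big|b-\frac\beta{2\gamma}\Big|^2+h\mathcal H(p|p_i^\psi).$$
Put $\mathsf m(\psi)=\rho_0^h(\varphi_0)$. Sum over $i$ and apply the data processing inequality. Every chain started from $\rho_0^h$ satisfies
$$\mathcal I^h(X)+\mathbb E\psi(X_N)\ge\mathsf m(\psi)+h\,\mathcal H(\operatorname{Law}X_N\,|\,\nu^\psi),\tag{18}$$
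with equality for $X^\psi$.

### 4.2 Joint convergence

**Theorem 10.** Assume (H1), and let $k=k(h)$ satisfy $hk/R_h^4\to\infty$. Then $\mathcal I^h(X^{\psi^k})\to V_\kappa$, and $X^{\psi^k}$ converges to $\mathbb P^\kappa$ as in Theorem 3.

*Proof.* Write
$$\nu_j=\nu^{\psi^j},\qquad H_j=\mathcal H(\nu_j|\nu),\qquad D_j=\mathsf m(\psi^j)-\nu(\psi^j).$$
Apply (18) to the pairs $(X^{\psi^{j+1}},\psi^j)$ and $(X^{\psi^j},\psi^{j+1})$. This gives
$$hH_{j+1}\le\mathsf m(\psi^{j+1})-\mathsf m(\psi^j)\le hH_j .$$
Also $\nu(\psi^j)$ is nonincreasing, $D_0\ge0$ and $D_j\le V^h$. Hence $H_j$ is nonincreasing, and
$$h\sum_{l>j}H_l\le V^h-D_j\le C.$$

We next bound $\psi^j$. Lemma 9 and (18) give $0\le\mathsf m(\psi^j)\le\psi^j(y)+CR_h^2$ for $y\in\mathcal Y$. In the other direction, $\log r\le2(\sqrt r-1)$, and
$$\big\|\sqrt{\nu_l/\nu}-1\big\|^2_{L^2(\nu)}\le\min(H_l,2).$$
Summing the updates and using the Cauchy–Schwarz inequality gives $\|(\psi^j)_+\|_{L^2(\nu)}\le C\sqrt{hj}$. Similarly $\|(1-\nu_j/\nu)_+\|_{L^2(\nu)}\le2\sqrt{H_j}$. Thus, for $hj\ge R_h^4$,
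$$\mathcal I^h(X^{\psi^j})-D_j=\int(\psi^j+CR_h^2)\,d(\nu-\nu_j)\le C\sqrt{hjH_j}.\tag{$*$}$$

The sum of $1/j$ over $R_h^4/h\le j\le k/2$ tends to infinity, while $h\sum_{j\ge1} H_j\le C$. So there is $j=j(h)$ in this range with $hjH_j\to0$. For this $j$, the laws $\nu_j$ converge narrowly to $\rho_1$. The lower bound of Theorem 3 and $(*)$ then give $D_j\to V_\kappa$. Consequently
$$hkH_k\le2(V^h-D_j)\to0.$$
By $(*)$ at step $k$, $\mathcal I^h(X^{\psi^k})\le V^h+o(1)$, and Theorem 3 applies. ∎

## Appendix

We use three classical results [24, 25].

- **(P1)** A uniformly parabolic Bellman equation with a compact family of constant coefficients and a terminal datum in $C_b^\infty$ has a bounded solution of parabolic class $C^{2+\alpha}$. This solution is the value function of the associated control problem.
- **(P2)** Uniformly parabolic equations that are convex or concave in the Hessian, with Hölder source term, satisfy interior $C^{2+\alpha}$ estimates (Evans–Krylov).
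- **(P3)** Bounded solutions of linear uniformly parabolic equations with bounded coefficients satisfy interior Hölder estimates that do not depend on the regularity of the coefficients (Krylov–Safonov).

### A.1 Proof of Proposition 1 [Theta entropy]

The case $\kappa=0$ is explicit, so let $\kappa>0$. Formula (4) is Poisson summation, and it gives the compactness statement. Differentiating it gives
$$A_\kappa(\Gamma)=\Gamma^{-1}-4\pi^2\kappa^{-2}\,\Gamma^{-1}\Sigma\,\Gamma^{-1},$$
where $\Sigma>0$ is the covariance of the law on $\mathbb Z^d$ proportional to $e^{-2\pi^2k\cdot\Gamma^{-1}k/\kappa^2}$. This proves ii).

The laws $g_{\kappa,\Gamma}$ form a minimal exponential family with statistic $zz^{\top}$. By (4) and monotone convergence, its natural parameter set is the open cone $\mathbb S_{++}$. The mean map of such a family is a diffeomorphism onto the interior of the convex hull of the support of the statistic [23, Theorem 3.6]. That interior is $\mathbb S_{++}$, because rational directions are dense. The rest of i) follows from (2).

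For iii), monotonicity is clear from (2). Since $\varepsilon_\kappa$ is decreasing, (4) gives $G_\kappa(\lambda\Gamma)\ge G_\kappa(\Gamma)-\frac d2\log\lambda$, which yields the scaling inequality. The lower bound in (5) follows from $\varepsilon_\kappa\ge0$. For the upper bound, take $\Gamma=(I+a)^{-1}$ in (2). ∎

### A.2 Proof of Lemma 5 [Smooth dual solutions]

Restrict the controls by setting
$$F_R(p,M)=\max\Big\{-b\cdot p-\tfrac12a:M-\ell(b,a):\ |b|\le R,\ R^{-1}I\le a\le RI\Big\}.$$
By (3) and (5), $F_R(p,M)$ increases to $F(p,M)=|p|^2/(4\gamma)+G(I+M)$ when $I+M>0$, and to $+\infty$ otherwise. On any compact subset of $\{I+M>0\}$, we have $F_R=F$ for $R$ large.

By (P1), the equation $\partial_t\phi=F_R(\nabla\phi,D^2\phi)$ has a solution with $\phi(1)=\psi$. It is an infimum of functions $x\mapsto\mathbb E\psi(x+Y)+c$. Hence $|\nabla\phi|\le C$ and $D^2\phi\le CI$. Comparison with $\psi\pm C(1-t)$, and then with time translates, gives $|\partial_t\phi|\le C$. These constants do not depend on large $R$.

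Thus $(\nabla\phi,D^2\phi)$ takes values in
$$\mathcal C_R=\{|p|\le C,\ M\le CI,\ F_R(p,M)\le C\}.$$
These sets are compact and decreasing in $R$, and their intersection lies in $\{I+M>0\}$. So some $\mathcal C_{R_0}$ lies in $\{I+M>0\}$, and $F_R=F$ on it for $R$ large. Then $\phi$ solves (7) with $\Gamma^\phi$ uniformly positive definite. Schauder estimates give $\phi\in C_b^\infty$.

Itô's formula and (7) give (11), with equality when there are no jumps. Each jump adds a nonnegative term, by the convexity of $\phi(t)+|x|^2/2$. In particular, $\phi$ is the value function of the unrestricted control problem.

Finally, start from $(t,x\pm y)$ and use the control that is optimal from $(t,x)$, with the extra drift $\mp y/(1-t)$. This gives
$$\phi(t,x+y)+\phi(t,x-y)-2\phi(t,x)\le\frac{2\gamma|y|^2}{1-t},$$
which proves (9). ∎

### A.3 Proof of Lemma 6 [Dual attainment]

**Bounds on the potentials.** By (7) and (9), we have $\partial_t\phi^\psi\ge|\nabla\phi^\psi|^2/(4\gamma)-\omega'$. Hence $\phi^\psi+\omega$ is nondecreasing. Integrating along a segment gives
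$$\phi^\psi(t,x)\le\psi(y)+\frac{\gamma|x-y|^2}{1-t}+\omega(1)-\omega(t).$$
Consequently
$$0=D(0)\le D^*\le\gamma\mathcal W_2^2(\rho_0,\rho_1)+\omega(1),\qquad \phi_m(t,x)\le C\,\frac{1+|x|^2}{1-t}.$$

The nonnegative function $f_m=C(1+|x|^2)-\phi_m(0,\cdot)$ has bounded Hessian and bounded $\rho_0$-integral. It is therefore bounded at some point of a fixed ball. Since $|\nabla f_m|^2\le Cf_m$, we get $f_m\le C(1+|x|^2)$. Monotonicity now gives $\phi_m(t,x)\ge-C(1+|x|^2)$ for all $t$.

**Bound on the time derivative.** Let $X$ be the $\phi_m$-diffusion started from $(t,x)$, with $0<t<1$. The martingale property of $\partial_t\phi_m$ gives
$$(1-t)\,\partial_t\phi_m(t,x)=\mathbb E\int_t^1\big(\gamma|b|^2+G\big)\,dr.$$
Stretch $X$ by $\lambda=1/(1-t)$, so that it becomes a competitor starting from $(0,x)$. Along $X$ we have $e(a)\ge G\ge-\omega'$, and so $(\lambda-1)e(a)\ge tG-\lambda\omega'$. By (10),
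$$\phi_m(0,x)\le\phi_m(t,x)-t(1-t)\,\partial_t\phi_m(t,x)+\lambda\omega(1)+\tfrac d2\log\lambda .$$
Thus $\partial_t\phi_m$ is locally bounded on $(0,1)\times\mathbb R^d$, uniformly in $m$.

**Conclusion.** By (7), (9) and Proposition 1 ii), $\Gamma^{\phi_m}$ stays locally in a compact subset of $\mathbb S_{++}$. The term $|\nabla\phi_m|^2$ is locally uniformly Hölder, by interpolation. Now (P2) and Schauder estimates give local bounds on all derivatives. The bounds (12) pass to the limit by dominated convergence. ∎

### A.4 Proof of Lemma 7 [Uniqueness from time zero]

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On $(0,\frac12]\times\mathbb R^d$, consider the coefficients
$$\chi(w/L)\,(b^\phi,a^\phi)+(1-\chi(w/L))\,(0,I).$$
They are smooth, and by (W) they are bounded and uniformly elliptic. Their martingale problem is therefore well posed from positive times. Solutions from time $0$ exist by tightness.

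Let $F$ be a bounded functional of the path after a time $t_1>0$. By (P3), $v(t,x)=\mathbb E_{t,x}F$ is uniformly Hölder on $(0,t_1/2]\times\mathbb R^d$. Every solution with initial limit of law $\rho_0$ then satisfies
$$\mathbb EF=\lim_{t\downarrow0}\mathbb Ev(t,X_t)=\rho_0(v(0+)).$$
The law $\mathbb Q^L$ of such a solution is therefore unique.

Now take a regular $\phi$-diffusion, stop it when $w$ exceeds $L$, and continue with the modified coefficients. The result has law $\mathbb Q^L$. It agrees with the original process on $[0,\frac12]$ with probability tending to $1$ as $L\to\infty$. This determines the law on $[0,\frac12]$. After time $\frac12$, uniqueness follows from the smoothness of the coefficients. ∎

### A.5 Proof of Lemma 8 [Absence of jumps]

By (11) and Fatou's lemma, $\mathcal R^\phi=0$ almost everywhere. By (3), $X$ is a $\phi$-diffusion, and we may use its natural filtration. By Step 0, it minimises $\bar{\mathcal I}$ among relaxed processes from $\rho_0$ to $\rho_1$.

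**No initial jump.** Suppose $\xi_0\ne0$. Realise $\xi_0$ as a function of $X_0$ and an independent Brownian motion. By martingale representation, it is the final value of a continuous martingale on $[0,1]$ with covariance rate $\hat a\not\equiv0$.

Run this martingale during $[0,\epsilon]$, and compress the rest of $X$ into $[\epsilon,1]$. Add an independent Brownian motion $W$ on $[0,\epsilon]$, and remove it afterwards with the drift $-W_\epsilon/(1-\epsilon)$. By (10) and independence, the cost changes by at most
$$C\epsilon-\epsilon\,\mathbb E\int_0^1e(I+\hat a_r/\epsilon)\,dr .$$
By (5), this is negative for small $\epsilon$, which is a contradiction.

**Regularity.** Stretch $(0,\epsilon)$ by the factor $2$ and compress the rest. Optimality, (10) and the inequalities $e(a)\ge G\ge-C$ give
$$\mathbb E\int_0^\epsilon w(t,X_t)\,dt\le C\epsilon .$$
Hence $\mathbb Ew(t_j,X_{t_j})\le C$ along some sequence $t_j\downarrow0$. On $[t_j,\frac12]$, the process $w(t,X_t)$ is a local martingale bounded below. The maximal inequality gives $\mathbb P(\sup_{0<t\le1/2}w>L)\le C/L$, so $X$ is regular.

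**The terminal potential.** Let $\psi^*=\lim_{t\uparrow1}\phi(t)$, with values in $(-\infty,\infty]$. The function $U=\psi^*+|x|^2/2$ is convex, and $\rho_1(\psi^*)\le0$ by (12).

Let $Y$ be a continuous process of finite cost with $Y_0\sim\rho_0$. Compress it into $[s,1-s]$, apply Itô's formula to $\phi$, and let $s\to0$ using (10) and (12). This gives
$$J(Y):=\mathcal I(Y)+\mathbb E\psi^*(Y_1)\ge D^*.$$

From now on $X$ denotes the process without its final jump $\xi=\xi_1$, so that $X_1+\xi\sim\rho_1$. Then
$$D^*\le J(X)\le D^*+\rho_1(\psi^*)+\mathbb EU(X_1)-\mathbb EU(X_1+\xi).$$
By Jensen's inequality, $J(X)=D^*$ and $\mathbb E[U(X_1+\xi)|X_1]=U(X_1)$. Assume that $\mathbb P(\xi\ne0)>0$. We treat first the case where $\rho_1$ has a density.

**A flat direction.** By Alexandrov's theorem, $X_1+\xi$ is almost surely an interior point of $\{U<\infty\}$ at which $U$ is twice differentiable.

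Condition on $X_1=x$, with $\xi$ not degenerate. Equality in Jensen's inequality means that $U$ agrees almost surely at $x+\xi$ with a supporting affine function at $x$. The barycentre $x$ lies in the relative interior of the convex hull of any set of full conditional measure. So, for some $v\ne0$, both $x+v$ and $x-v$ are finite convex combinations of contact points at which $U$ is twice differentiable.

By convexity and measurable selection, we obtain a constant $L$, an event $E\in\sigma(X_1)$ of positive probability, and a vector $v=v(X_1)$ vanishing off $E$, with the following properties. On $E$ we have $L^{-1}\le|v|\le L$, and
$$U(X_1+\theta v+y)+U(X_1-\theta v-y)-2U(X_1)\le L|y|^2\qquad(|\theta|\le1,\ |y|\le L^{-1}).$$

**A better competitor.** Let $\theta_r^j=e^{(r-1)/2}\sin W_r^j$ for $j=0,\dots,d$, where the $W^j$ are new independent Brownian motions. These are symmetric martingales bounded by $1$. Write $\theta=(\theta^1,\dots,\theta^d)$.

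Fix a small $s$, denote conditional expectation given $\mathcal F_{1-s}$ by a bar, and put $\pi=\overline{\mathbf 1_E}$. Let $Y=X$ up to time $1-s$. Afterwards, with $r=(t-1+s)/s$, set
$$Y_t=\tfrac12\Big(X_t+\overline{X_t}+\theta_r^0\,\bar v+\sqrt s\,\pi\,\theta_r\Big).$$
We compare $Y$ with $X$ in each of the three terms of
$$J(Y)=\mathbb EU(Y_1)+\Big[\gamma\mathbb E\int|b^Y|^2dt+\tfrac12\mathbb E|M_1^Y|^2-\tfrac12\mathbb E|Y_1|^2\Big]-\mathbb E\int e(a^Y)\,dt.$$

*First term.* Jensen's inequality and symmetry give
$$\mathbb EU(Y_1)\le\tfrac12\mathbb EU(X_1)+\tfrac12\mathbb EU\big(X_1+\theta_1^0v+\sqrt s\,\mathbf 1_E\theta_1\big)\le\mathbb EU(X_1)+Cs.$$

*Second term.* Put $\beta=\int_{1-s}^1(b-\bar b)\,dt$. The added martingales cancel in the bracket, which changes by
$$-\frac34\,\mathbb E\Big[\gamma\int_{1-s}^1|b-\bar b|^2dt-\beta\cdot(M_1-M_{1-s})-\tfrac12|\beta|^2\Big].$$
The integral is at least $|\beta|^2/s$, so this change is at most $Cs$.

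*Third term.* Let $\alpha^j$ be the variance rate of $\theta^j$. Then
$$a^Y=\tfrac14\Big(a+\alpha^0\,\bar v\bar v^{\top}/s+\pi^2\operatorname{diag}(\alpha^1,\dots,\alpha^d)\Big).$$
In particular $e(a^Y)\ge e(a)-d\log2$ everywhere.

Use the probability $s^{-1}dt\otimes\mathbb P$ on $[1-s,1]\times\Omega$. As $s\to0$, we have $\pi\to\mathbf 1_E$, $\bar v\to v$ and $s\operatorname{tr}a\to0$ in probability. The rates $\alpha^j$ all exceed $\frac14$ on a set of fixed positive measure. Hence there are sets, of measure bounded below, on which
$$a^Y\ge c\,(a+I+\bar v\bar v^\top/s),\qquad|\bar v|\ge c,\qquad s(1+\operatorname{tr}a)\to0\ \text{ uniformly}.$$
On these sets, (5) gives
$$e(a^Y)-e(a)\ge\tfrac12\log\frac{|\bar v|^2}{s(1+\operatorname{tr}a)}-C\longrightarrow\infty.$$
Therefore $(J(Y)-J(X))/s\to-\infty$, which contradicts $J(Y)\ge D^*=J(X)$.

**The other two cases.** If $\kappa=0$ or $d=1$, omit the term $\sqrt s\,\pi\theta_r$. Only the case $y=0$ of the flatness inequality is then needed. It follows from equality in Jensen's inequality, in the affine hull of the conditional law of $X_1+\xi$. The last entropy bound still holds. For $\kappa=0$ it follows from $e_0=\frac12\log\det+\frac d2$, and for $d=1$ it follows directly from (5). ∎

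### A.6 Proof of Lemma 9 [Steering on the lattice]

Unbiased rounding moves each coordinate, independently, to one of the two neighbouring multiples of $\delta$, preserving its mean. A coordinate at distance $r$ from some multiple of $\delta$ gains a variance of at most $\delta r$.

Since $\sum_{z\in\kappa_h\mathbb Z^d}e^{-|z|^2/2}\le(C/\kappa_h)^d$, every law $p$ on $\kappa_h\mathbb Z^d$ satisfies
$$\mathcal H(p|g_{\kappa_h})\le\tfrac12\int|z|^2dp+d\log(C/\kappa_h)+\log\max p .\tag{19}$$

Put $\sigma=1$ if $\kappa=0$, and $\sigma=0$ otherwise. With $k$ steps left, move from $X$ to the rounding of
$$X+hb^{(k)}+\sigma h\sqrt{k-1}\,\Upsilon,\qquad b^{(k)}=\frac{y-X}{kh},$$
where $\Upsilon$ is uniform on $[-1,1]^d$. The last step ends at $y$.

Let $\xi_k$ be the centred part of the step. Then $b^{(k-1)}=b^{(k)}-\xi_k/((k-1)h)$, so the drifts form a martingale. Also
$$\mathbb E|\xi_k|^2\le C\big(h^2k+\sigma\delta h\sqrt k+\delta h\,\mathbb E|b^{(k)}|\big).$$
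Hence $\Sigma=h\sum_k\mathbb E|b^{(k)}|^2$ satisfies
$$\Sigma=\frac{|x-y|^2}\tau+\sum_{k=2}^n\frac{\mathbb E|\xi_k|^2}{(k-1)h}\le\frac{|x-y|^2}\tau+C\Big(\tau+\sigma\kappa_h+\delta\sum_k\frac{\mathbb E|b^{(k)}|}k\Big).$$
The same identity shows that $h\sum\mathbb E|Z_i|^2\le2\Sigma$.

**Case $\kappa>0$.** No coordinate overshoots its target, so each coordinate of $b^{(k)}$ keeps its sign. The martingale property gives $\mathbb E|b^{(k)}|\le\sqrt d\,|x-y|/\tau$. Therefore
$$\delta\sum_k\frac{\mathbb E|b^{(k)}|}{k}\le\frac C\tau\big(|x-y|^2+\delta^2(1+\log N)^2\big).$$
Since $\kappa_h$ is bounded below, (19) concludes the proof in this case.

**Case $\kappa=0$.** By the Cauchy–Schwarz inequality, $\delta\sum_k\mathbb E|b^{(k)}|/k\le C\kappa_h\sqrt\Sigma$. Hence
$$\Sigma\le\frac{2|x-y|^2}\tau+C\tau+o(1).$$
For $k\ge2$, every lattice point has probability at most $\delta^d(2h\sqrt{k-1})^{-d}$. The last two terms of (19) then sum to at most $C-\frac d2\log((k-1)h)$. After multiplication by $h$ and summation, they contribute at most $C\tau(1+|\log\tau|)$. For $k=1$ they contribute $dh\log(C/\kappa_h)$, which tends to $0$ by (H1). ∎

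### A.7 Proof of Theorem 4 [The lattice bias]

**i)** Suppose $\mathbb P^\kappa=\mathbb P^0$. The marginals have full support for $0<t<1$, so the two smooth feedbacks agree everywhere. The two potentials then have the same gradient, and hence the same matrix $\Gamma$. This forces $A_\kappa(\Gamma)=\Gamma^{-1}$, which contradicts Proposition 1 ii).

**ii)** By (4), $S_\kappa\le S_0+\varepsilon_\kappa(I)$. This gives the first inequality.

For the second, let $\phi$ be the potential for $\kappa=0$. By (3) and (4), for all $(b,a)$,
$$\gamma|b|^2+S_\kappa(a)+\partial_t\phi+b\cdot\nabla\phi+\tfrac12a:D^2\phi\ \ge\ G_0(\Gamma^\phi)-G_\kappa(\Gamma^\phi)\ \ge\ \varepsilon_\kappa(I)-\varepsilon_\kappa(\lambda(t)I).$$
Apply Itô's formula along $\mathbb P^\kappa$ compressed into $[s,1-s]$, and use the convexity of $\phi+|x|^2/2$ for the final jump. With (10), this gives
$$V_\kappa+Cs\ \ge\ \rho_0(\phi(s))-\rho_1(\phi(1-s))+\int_s^{1-s}\big(\varepsilon_\kappa(I)-\varepsilon_\kappa(\lambda(t)I)\big)\,dt.$$
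Let $s\to0$ and use (12).

**iii)** The stated choice of $\lambda$ follows from (9).

Let $\rho_1=\delta_y$. By Appendix A.3, $V_\kappa\le\gamma\mathcal W_2^2(\rho_0,\delta_y)+\omega(1)$. For the reverse inequality, apply Itô's formula to the solution
$$\frac{\gamma|x-y|^2}{1+\epsilon-t}-\int_t^1G_\kappa\Big(\big(1+\tfrac{2\gamma}{1+\epsilon-r}\big)I\Big)\,dr$$
of (7), and let $\epsilon\to0$. The same identity holds for $\kappa=0$. Subtracting the two and using (4) gives equality in ii).

Finally, rescale $1-t$ by $\gamma\kappa^2/\pi^2$. By dominated convergence, the bound is equivalent to
$$\frac{d\gamma\kappa^2}{\pi^2}\int_0^\infty\log\sum_{k\in\mathbb Z}e^{-k^2r}\,dr .$$
Jacobi's triple product gives
$$\log\sum_{k\in\mathbb Z}q^{k^2}=2\sum_{n\ge1\text{ odd}}\frac{q^n}{n(1+q^n)}.$$
The integral therefore equals $2\log2\sum_{n\ge1\text{ odd}}n^{-2}=\frac{\pi^2}4\log2$, which gives the constant $\frac{\log 2}{4}\,d\gamma$. ∎
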